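\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{Exact effect of correlation on the mean Wasserstein distance between two Gaussian samples, in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_n,\nu_n$ be the marginal empirical measures of $n$ independent pairs of standard Gaussian vectors of $\R^d$ with correlation $\rho$. The mean matching cost $n\E W_2^2(\mu_n,\nu_n)$ diverges. We prove that, in every dimension, the amount by which the correlation changes it has a finite and explicit limit. This limit is a trace of the Green operator, and the formula extends to a large class of couplings of strongly log-concave laws. As $\rho\to1$ a transition takes place when $1-\rho$ is of order $1/\log n$, and we compute its profile. For $d=1$ the results correct a theorem of Berthet and Fort.
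\end{abstract}

{\bf AMS} Subject Classification: 60D05 ; 60F05 ; 49Q22 ; 62G30

\section{Introduction}

Let $(X_i,Y_i)_{1\leqslant i\leqslant n}$ be independent pairs of random vectors of $\R^d$, with law $\pi$ and marginals $\mu,\nu$. Let $\mu_n,\nu_n$ be the two marginal empirical measures. This article is about the optimal matching cost
\[
nW_2^2(\mu_n,\nu_n)=\min_{\sigma\in\mathfrak S_n}\sum_{i=1}^n|X_i-Y_{\sigma(i)}|^2
\]
and the way it reacts to dependence within the pairs. Write $\E_\pi$ for the expectation, and $\E_0$ when $\pi=\mu\otimes\nu$. We seek the exact behaviour of
\[
\Delta_n(\pi)=n\E_0W_2^2(\mu_n,\nu_n)-n\E_\pi W_2^2(\mu_n,\nu_n).
\]
The main example is the Gaussian law $\pi_\rho$ with standard marginals $\gamma$ and cross covariance $\rho I_d$.

The question comes from Berthet and Fort \cite{BF}. For $d=1$ they prove that
\begin{equation}\label{BF}
n\E W_2^2(\mu_n,\gamma)\sim\log\log n .
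\end{equation}
They also state that any correlation $0<|\rho|<1$ removes this divergence from the two sample problem, so that $nW_2^2(\mu_n,\nu_n)$ converges in distribution. We shall see that the second statement is incorrect. Correlation acts on the constant term, and this action can be computed in all dimensions.

For independent standard Gaussian samples the mean cost has order $\log\log n$ if $d=1$ \cite{BL19}, $(\log n)^2$ if $d=2$ \cite{L17,T18}, and $n^{1-2/d}$ if $d\geqslant3$ \cite{LZ}. Leading constants are studied in \cite{CP,CGPT}. For $d\geqslant2$ we know of no expansion that reaches the constant term, so $\Delta_n$ cannot be found by subtraction. Under $\pi_\rho$ with $\rho>0$, the minimum above is the maximum likelihood problem of the broken sample, or planted matching, model. The work on that model \cite{BH,KNW,JWX} concerns detection and recovery of the pairing. A different kind of dependence, serial dependence inside each sample, is treated for $d=2$ in \cite{CM}.

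A guess is provided by the linearization of Caracciolo, Lucibello, Parisi and Sicuro \cite{CLPS}. It replaces $W_2^2$ by the quadratic form of $\mu_n-\nu_n$ whose kernel is the Green function $G$. The mean of this form is infinite for $d\geqslant 2$, but its cross term suggests that $\Delta_n(\pi)\to2\E_\pi G(X_1,Y_1)$. A similar subtraction is used in \cite{BCC} to compare matching costs on different surfaces. The linearization has been justified for the leading term when $d=2$ \cite{AST}, and for fluctuations in dimension at most three or four \cite{GH,GMS,FM}. When $d\geqslant5$ it no longer describes the fluctuations of the cost. For instance the one sample cost on the torus has standard deviation of order $n^{1/2-2/d}$ \cite{F}, far above the quantity we want.

We show that the guess is nevertheless exact for every $d$, and we find where it breaks down as $\rho\to1$. The main observation is that, for independent samples and given one of them, the optimally rearranged second sample has a strongly log-concave law. This replaces the order statistics used in dimension one.

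\section{The results}

We begin with a fixed correlation.

\begin{theorem}\label{T1}
For all $d\geqslant1$ and $-1<\rho<1$,
\[
\lim_{n\to\infty}\Delta_n(\pi_\rho)=\Delta(\rho):=2\log\frac1{1-\rho}+2\sum_{j=1}^{d-1}\frac1j\left(\frac1{(1-\rho)^j}-1\right).
\]
Moreover, under $\pi_\rho$ we have $W_2^2(\mu_n,\nu_n)/\E_0W_2^2(\mu_n,\nu_n)\to1$ and $nW_2^2(\mu_n,\nu_n)\to\infty$ in probability.
\end{theorem}

\begin{remark}
For $d=1$ the last assertion contradicts the two sample theorem of \cite{BF} (Theorem 5 in the arXiv version). The error can be seen directly. With $C_\rho$ the Gaussian copula and $h=\Phi'\circ\Phi^{-1}$, that proof needs $\int_0^1(u-C_\rho(u,u))h(u)^{-2}du$ to be finite. By Plackett's identity, $\partial_\rho\mathbb P(X_1\leqslant x,Y_1\leqslant x)$ is the density of $\pi_\rho$ at $(x,x)$. Hence
\[
\int_0^1\frac{C_\rho(u,u)-u^2}{h(u)^2}\,du=\int_0^\rho\frac{db}{1-b}=\frac{\Delta(\rho)}2 .
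\]
So the integral in question diverges, as $\int_0^1u(1-u)h(u)^{-2}du$ does. The one sample result \eqref{BF} is not affected.
\end{remark}

Theorem \ref{T1} is a case of a general formula. A probability measure $e^{-V(y)}dy$ is called $\kappa$-strongly log-concave if $V(y)-\kappa|y|^2/2$ is convex, the value $+\infty$ being allowed. Consider the following assumptions.

\begin{itemize}
\item[(H1)] $\nu$ is $\kappa$-strongly log-concave with $\kappa>0$, and $\mu$ is the image of $\nu$ by $S=\nabla\Psi$, where $\Psi\in C^2(\R^d)$ and $\lambda^{-1}I_d\leqslant\nabla^2\Psi\leqslant\lambda I_d$.
\item[(H2)] $\pi$ has density $1+K$ with respect to $\mu\otimes\nu$, where $K(x,y)=\sum_{a\geqslant1}s_af_a(x)g_a(y)$. The families $(f_a)$ and $(g_a)$ are centered and orthonormal in $L^2(\mu)$ and $L^2(\nu)$, $0\leqslant s_a<1$, and $\sum_as_a<\infty$.
\end{itemize}

Assumption (H1) holds whenever $\mu=\nu$ is strongly log-concave. Assumption (H2) says that the conditional expectation operator is of trace class and that the maximal correlation is less than one. Both hold for every nondegenerate Gaussian law on $\R^{2d}$.

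Let $H^1(\nu)$ be the closure of $C_c^\infty(\R^d)$ in the Sobolev norm of $\nu$. It contains the Lipschitz functions. For centered $f\in L^2(\nu)$, let $Gf$ be the unique centered element of $H^1(\nu)$ such that
\begin{equation}\label{G}
\int\nabla Gf\cdot(\nabla^2\Psi)^{-1}\nabla\varphi\,d\nu=\int f\varphi\,d\nu,\qquad\varphi\in H^1(\nu).
\end{equation}
By the Poincar\'e inequality the Green operator $G$ is well defined and bounded.

\begin{theorem}\label{T2}
Under {\rm(H1)} and {\rm(H2)},
\[
\lim_{n\to\infty}\Delta_n(\pi)=2\sum_{a\geqslant1}s_a\int g_a\,G(f_a\circ S)\,d\nu .
\]
In addition, for all $n$ and $d$,
\[
|\Delta_n(\pi)|\leqslant\frac{2\lambda}\kappa\Big(\prod_{a\geqslant1}\frac1{1-s_a}-1\Big).
\]
\end{theorem}

\begin{remark}
When $\mu=\nu$ the limit is $2\tr(GK)$, which gives a meaning to $2\E_\pi G(X_1,Y_1)$. When $\mu\neq\nu$ both terms of $\Delta_n(\pi)$ are of order $n$, and \eqref{G} is the linearized Monge--Amp\`ere equation.
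\end{remark}

We now let the correlation tend to one. Let $\overline F_d(u)=\gamma(|z|^2>u)$ be the tail of the $\chi^2_d$ distribution.

\begin{theorem}\label{T3}
Let $d\geqslant1$ and $c>0$. As $n\to\infty$, uniformly in $0\leqslant\rho\leqslant1-c/\log n$,
\[
\Delta_n(\pi_\rho)=\Delta(\rho)-2\int_{1-\rho}^\infty\overline F_d(s\log n)\,\frac{ds}{s^d}+o\big((1-\rho)^{1-d}\big).
\]
\end{theorem}

\begin{remark}
Suppose that $d\geqslant2$, $\rho_n\to1$ and $(1-\rho_n)\log n\to\tau\in(0,\infty]$. Then
\[
\frac{\Delta_n(\pi_{\rho_n})}{\Delta(\rho_n)}\longrightarrow(d-1)\int_1^\infty\mathbb P(\chi_d^2\leqslant\tau s)\,\frac{ds}{s^d},
\]
and this limit equals $1$ exactly when $\tau=\infty$. The reason for the transition is that only the ball of radius $\sqrt{2\log n}$, which the samples occupy, contributes to the trace. The same cutoff produces the $\log\log n$ in \eqref{BF}.
\end{remark}

\begin{remark}
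These theorems do not cover singular couplings, uniform marginals (for which $\kappa=0$), or the range $1-\rho=o(1/\log n)$.
\end{remark}

\section{Proofs}

\subsection{Preliminaries}

For $x,y\in(\R^d)^n$ put
\[
M(x,y)=\max_{\sigma\in\mathfrak S_n}\sum_ix_i\cdot y_{\sigma(i)}=\sum_ix_i\cdot\bar y_i ,
\]
where $\bar y$ is an optimal rearrangement of $y$. The function $M$ is symmetric in $x$ and in $y$ separately. It is $|y|$-Lipschitz in $x$, and $\nabla_xM=\bar y$ wherever $\bar y$ is unique. Since $nW_2^2(\mu_n,\nu_n)=|X|^2+|Y|^2-2M(X,Y)$, a coupling $\pi$ with density $1+K$ satisfies
\[
\Delta_n(\pi)=2I(K),\qquad I(K):=\E_\pi M-\E_0M .
\]
We identify kernels with their integral operators.

A $\kappa$-strongly log-concave measure $m$, in any dimension, satisfies the inequalities of Brascamp--Lieb and Talagrand (see \cite{BL00}):
\begin{equation}\label{PT}
\Var_m(\Theta)\leqslant\frac1\kappa\int|\nabla\Theta|^2dm,\qquad W_2^2(\varphi m,m)\leqslant\frac2\kappa\Ent\varphi .
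\end{equation}
Here $\Theta$ is locally Lipschitz, $\varphi$ is a probability density, and $\Ent\varphi=\int\varphi\log\varphi\,dm$.

For $d\geqslant2$ the map $y\mapsto\bar y$ is in general discontinuous. The first lemma shows that \eqref{PT} applies to $\bar Y$ all the same. For $d=1$ it is the familiar log-concavity of the vector of order statistics.

\begin{lemma}\label{cone}
Let $\nu$ be $\kappa$-strongly log-concave and let $Y$ have law $\nu^{\otimes n}$.
\begin{itemize}
\item[(i)] If $x_1,\dots,x_n$ are distinct, the law $\nu_x$ of $\bar Y$ is $\kappa$-strongly log-concave.
\item[(ii)] If $g\in L^2(\nu^{\otimes n})$ is symmetric and centered, then $u_g(x)=\E[M(x,Y)g(Y)]$ is Lipschitz with constant at most $\|g\|_2/\sqrt\kappa$. If $g=\varphi-1$ for a density $\varphi$, the constant is also at most $\sqrt{2\Ent\varphi/\kappa}$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{cone}.}
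The set $\mathcal C_x=\{y:\sum_ix_i\cdot y_i=M(x,y)\}$ is an intersection of half-spaces. Its $n!$ permuted copies cover $(\R^d)^n$, and any two of them meet inside a hyperplane. Therefore $\nu_x=n!\,1_{\mathcal C_x}\nu^{\otimes n}$, which proves (i).

At such a point $x$ we have $\nabla u_g(x)=\E[\bar Yg(Y)]=\int y\,g(y)\,d\nu_x(y)$. The first bound in (ii) follows from Cauchy--Schwarz and the first inequality of \eqref{PT}, applied to linear forms. If $g=\varphi-1$, this gradient is the difference between the means of $\varphi\nu_x$ and $\nu_x$. By symmetry $\varphi$ has the same entropy under $\nu_x$ as under $\nu^{\otimes n}$, so the second inequality of \eqref{PT} gives the second bound. $\square$

\medskip
We also need the Hoeffding expansion of the likelihood ratio of the unordered samples. Assume (H2) and set $f_0=g_0=1$. Let $\alpha=(\alpha_a)_{a\geqslant1}$ be a multi-index with $|\alpha|\leqslant n$. There are
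\[
N_{n,\alpha}=\frac{n!}{(n-|\alpha|)!\,\prod_a\alpha_a!}
\]
words $(a_1,\dots,a_n)$ of nonnegative integers in which each $a\geqslant1$ occurs $\alpha_a$ times. Summing over these words, define
\[
f_\alpha(x)=N_{n,\alpha}^{-1/2}\sum\prod_if_{a_i}(x_i),
\]
and define $g_\alpha$ in the same way. These functions are symmetric and orthonormal, and they are centered if $\alpha\neq0$. Expanding the products gives, in $L^2$ and with $s^\alpha=\prod_as_a^{\alpha_a}$,
\[
\Lambda_n:=\frac1{n!}\sum_\sigma\prod_i\big(1+K(x_i,y_{\sigma(i)})\big)=\sum_{|\alpha|\leqslant n}s^\alpha f_\alpha(x)g_\alpha(y).
\]
Since $\E_\pi M=\E_0[M\Lambda_n]$, we obtain
\begin{equation}\label{chaos}
I(K)=\sum_{1\leqslant|\alpha|\leqslant n}s^\alpha c_{n,\alpha},\qquad c_{n,\alpha}=\E_0\big[M\,f_\alpha(X)g_\alpha(Y)\big].
\end{equation}
By Jensen's inequality we also have
\begin{equation}\label{ent}
\Ent\Lambda_n\leqslant\log\E_0\Lambda_n^2\leqslant-\sum_a\log(1-s_a^2).
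\end{equation}
This bound on the second moment is due to Bai and Hsing \cite{BH}; see also \cite{JWX}.

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

\step1 Fix $\alpha\neq0$ and let $u=u_{g_\alpha}$, so that $c_{n,\alpha}=\E[u(X)f_\alpha(X)]$. By Lemma \ref{cone} the function $y\mapsto u(Sy_1,\dots,Sy_n)$ is $\lambda\kappa^{-1/2}$-Lipschitz. Then \eqref{PT} for $\nu^{\otimes n}$ gives
\begin{equation}\label{unif}
|c_{n,\alpha}|\leqslant\sqrt{\Var u(X)}\leqslant\lambda/\kappa .
\end{equation}
Since $\sum_\alpha s^\alpha=\prod_a(1-s_a)^{-1}<\infty$, the inequality of Theorem \ref{T2} follows from \eqref{chaos}. By dominated convergence it remains to find the limit of each $c_{n,\alpha}$.

\step2 Choose $a$ with $\alpha_a\geqslant1$, and obtain $\alpha'$ from $\alpha$ by lowering $\alpha_a$ by one. Let $\tilde f_{\alpha'}$ be the analogue of $f_{\alpha'}(X)$ built on $X_2,\dots,X_n$. The function $u$ is symmetric and $N_{n,\alpha}/N_{n-1,\alpha'}=n/\alpha_a$. Hence
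\[
\sqrt{\alpha_a}\,c_{n,\alpha}=\sqrt n\,\E\big[\tilde f_{\alpha'}\,f_a(X_1)\,u(X)\big].
\]
Put $T=S^{-1}$ and $w_*=G(f_a\circ S)$. Apply \eqref{G} to $\varphi(y)=u(Sy,X_2,\dots,X_n)$ to get
\[
\sqrt{\alpha_a}\,c_{n,\alpha}=\sqrt n\,\E\big[\tilde f_{\alpha'}\,\nabla w_*(TX_1)\cdot\nabla_{x_1}u(X)\big].
\]

Given $\varepsilon>0$, take $w\in C_c^\infty(\R^d)$ within $\varepsilon$ of $w_*$ in $H^1(\nu)$. By symmetry $n\E|\nabla_{x_1}u|^2\leqslant1/\kappa$, and $\tilde f_{\alpha'}$ is independent of $X_1$. So replacing $w_*$ by $w$ costs at most $\varepsilon/\sqrt\kappa$. Next, $\E[\tilde f_{\alpha'}f_{\alpha'}(X)]=\sqrt{1-|\alpha'|/n}$ and $\nabla w$ is bounded. So replacing $\tilde f_{\alpha'}$ by $f_{\alpha'}(X)$ costs $o(1)$. We average over the index $1$ and use $\nabla u(x)=\E[\bar Yg_\alpha(Y)]$. This gives
\begin{equation}\label{ibp}
\Big|\sqrt{\alpha_a}\,c_{n,\alpha}-\frac1{\sqrt n}\E_0\Big[f_{\alpha'}(X)g_\alpha(Y)\sum_i\nabla w(TX_i)\cdot\bar Y_i\Big]\Big|\leqslant\frac\varepsilon{\sqrt\kappa}+o(1).
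\end{equation}

\step3 Write
\begin{equation}\label{theta}
\sum_i\nabla w(TX_i)\cdot\bar Y_i=\sum_iw(Y_i)-\Theta_X(\bar Y),\qquad\Theta_x(y)=\sum_i\big(w(y_i)-\nabla w(Tx_i)\cdot y_i\big).
\end{equation}
Given $X$, the variable $g_\alpha(Y)$ is centered with variance one. So the conditional mean of $\Theta_X(\bar Y)$, which may be large, plays no role. Lemma \ref{cone} and \eqref{PT} yield
\[
\frac1n\Big(\E_0\big[f_{\alpha'}g_\alpha\Theta_X(\bar Y)\big]\Big)^2\leqslant\frac1n\E_0\Var\big(\Theta_X(\bar Y)\mid X\big)\leqslant\frac{\|\nabla^2w\|_\infty^2}{\kappa}\,\E_0\Big[\frac1n\sum_i|\bar Y_i-TX_i|^2\Big].
\]
The last expectation tends to zero. Indeed, by stability of optimal plans \cite[Theorem 5.20]{V}, the measure $n^{-1}\sum_i\delta_{(X_i,\bar Y_i)}$ almost surely converges weakly to the unique optimal plan between $\mu$ and $\nu$. That plan is carried by the graph of the continuous map $T$. Uniform integrability holds because $\bar Y_i$ and $TX_i$ both have law $\nu$, which has a fourth moment.

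By independence of $X$ and $Y$, the first term in \eqref{theta} contributes
\[
\E f_{\alpha'}(X)\cdot\frac1{\sqrt n}\E\Big[g_\alpha(Y)\sum_iw(Y_i)\Big]=1_{\{\alpha'=0\}}\int g_aw\,d\nu .
\]
Let $n\to\infty$ and then $\varepsilon\to0$ in \eqref{ibp}. We find that $c_{n,\alpha}\to0$ if $|\alpha|\geqslant2$, and $c_{n,\alpha}\to\int g_aw_*\,d\nu$ if $|\alpha|=1$. Theorem \ref{T2} is proved.

\step4 Take $\pi=\pi_\rho$, so that $\kappa=\lambda=1$ and $S$ is the identity. By Mehler's formula, its kernel $K_\rho$ acts as $\rho^k$ on the span of the Hermite polynomials of degree $k\geqslant1$. On this space $G$ acts as $1/k$. Thus (H2) holds, and $\Delta_n(\pi_\rho)$ tends to
\[
2\sum_{k\geqslant1}\binom{k+d-1}k\frac{\rho^k}k=2\int_0^\rho\frac{(1-b)^{-d}-1}b\,db=2\int_0^\rho\sum_{j=1}^d\frac{db}{(1-b)^j}=\Delta(\rho).
\]
By convexity $n\E_0W_2^2(\mu_n,\nu_n)\geqslant n\E W_2^2(\mu_n,\gamma)$. The right side tends to infinity, by \eqref{BF} and projection on one coordinate. Finally $\sqrt nW_2(\mu_n,\nu_n)$ is a $\sqrt2$-Lipschitz function of a Gaussian vector whose covariance is at most twice the identity. Its variance is therefore at most $4$, while its second moment is $n\E_0W_2^2(\mu_n,\nu_n)+O(1)$. This proves Theorem \ref{T1}. $\square$

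\subsection{Proof of Theorem \ref{T3}}

As $\rho\to1$ the series \eqref{chaos} is no longer usefully dominated, and we use entropy instead of variance. We introduce the correlation first near the edge of the samples, where its effect is small, and then in the bulk, where its effect is linear.

Put
\[
L=\log n,\qquad\ell=\log\log n,\qquad t=1-\rho\in[c/L,1],\qquad q=2d,\qquad p=2q+2 .
\]
A large constant $\beta\geqslant2p+4$ will be chosen later. The letter $C$ denotes constants that depend on $d$ and $c$ but not on $\beta$. Inequalities hold for $n$ large enough, uniformly in $\rho$. Split $\R^d$ into
\[
B=\{|z|^2\leqslant2L-\beta\ell\},\qquad O=\{|z|^2>2L+\beta\ell\},\qquad A=\R^d\setminus(B\cup O).
\]

Let $P_\tau$ be the Ornstein--Uhlenbeck semigroup, so that $G=\int_0^\infty P_\tau\,d\tau$ on centered functions. Its kernel with respect to $\gamma$ is $m_b$ with $b=e^{-\tau}$, where
\begin{equation}\label{mehler}
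m_b(z,x)=(1-b^2)^{-d/2}\exp\Big(\frac{|z|^2}2-\frac{|z-bx|^2}{2(1-b^2)}\Big).
\end{equation}
Set $\zeta_z=m_{\sqrt\rho}(z,\cdot)-1$. With brackets for the scalar product of $L^2(\gamma)$,
\begin{equation}\label{zeta}
K_\rho=\int\zeta_z\otimes\zeta_z\,d\gamma(z),\qquad\langle\zeta_z,P_\tau\zeta_z\rangle=m_{\rho e^{-\tau}}(z,z)-1 .
\end{equation}
We also have $\|K_\rho\|=\rho$, $\tr K_\rho\leqslant t^{-d}$ and
\begin{equation}\label{diag}
m_b(z,z)\,d\gamma(z)=\big(2\pi(1-b^2)\big)^{-d/2}\exp\Big(-\frac{1-b}{1+b}\,\frac{|z|^2}2\Big)dz .
\end{equation}

We need three lemmas. The first bounds the effect of a coupling that is a mixture of product laws.

\begin{lemma}\label{mix}
Let $k$ be a random probability density with respect to $\gamma$, with $\E k=1$. Assume that $K=\E[(k-1)\otimes(k-1)]$ is of trace class and has norm less than one. Put $H_\tau=-\log\det(1-P_\tau KP_\tau)$. Then for all $\tau\geqslant0$,
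\[
|I(K)|\leqslant\sqrt{2\tau}\,H_0+2\sqrt{H_0H_\tau}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{mix}.}
Take independent copies $k_1,\dots,k_n$ of $k$, and let $\varphi$ be the symmetrization of $\prod_ik_i(x_i)$. Since $\E\varphi=1$ and $M$ is separately symmetric,
\[
I(K)=\E\int u_{\varphi-1}\,(\varphi-1)\,d\gamma^{\otimes n}.
\]
Choose for $(f_a)$ an eigenbasis of $K$ in the centered subspace of $L^2(\gamma)$. The $f_\alpha$ then form a basis of the symmetric functions in $L^2(\gamma^{\otimes n})$. Moreover $\E\langle\varphi,f_\alpha\rangle^2=s^\alpha$, because $\E[\varphi\otimes\varphi]=\Lambda_n$. Hence
\[
\E\Ent\varphi\leqslant\log\E\|\varphi\|_2^2\leqslant H_0 .
\]
The same argument applied to $P_\tau k$ gives $\E\Ent P_\tau\varphi\leqslant H_\tau$, where $P_\tau$ now acts on $(\R^d)^n$.

Let $u$ be $1$-Lipschitz. The derivative of $\Ent P_v\varphi$ is $-\int|\nabla P_v\varphi|^2/P_v\varphi$. So Cauchy--Schwarz gives
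\[
\Big|\int u\,(\varphi-P_\tau\varphi)\Big|=\Big|\int_0^\tau\!\!\int\nabla u\cdot\nabla P_v\varphi\,dv\Big|\leqslant\sqrt{\tau\Ent\varphi}.
\]
By \eqref{PT} we also have $|\int u\,(P_\tau\varphi-1)|\leqslant\sqrt{2\Ent P_\tau\varphi}$. By Lemma \ref{cone}, $u_{\varphi-1}$ is $\sqrt{2\Ent\varphi}$-Lipschitz. We conclude by taking expectations and using Cauchy--Schwarz. $\square$

\medskip
The second lemma shows that only a polylogarithmic number of points move appreciably. For $d\geqslant3$ this does not follow from the order of the cost. We use the Hopf--Lax semigroup, as in \cite{AST}, and test it against a power.

\begin{lemma}\label{disp}
Let $X$ and $Y$ each have law $\gamma^{\otimes n}$, with an arbitrary joint law. Then
\[
\E\Big(\sum_i|\bar Y_i-X_i|^p\Big)^2\leqslant L^C .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{disp}.}
(a) Let $\mathcal W(x)$ be the optimal cost of transporting $\gamma$ to the empirical measure of $x$, for the cost function $|\cdot|^{q+2}+|\cdot|^p$. We first prove the deterministic bound
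\begin{equation}\label{det}
\frac1n\sum_i|\bar y_i-x_i|^p\leqslant C\big(\mathcal W(x)+\mathcal W(y)\big).
\end{equation}
By duality there are numbers $v_j$ such that, for each $i$, the index $j=i$ minimizes $v_j+|x_i-\bar y_j|^2/2$. Let
\[
Q_\tau(z)=\min_j\Big(v_j+\frac{|z-\bar y_j|^2}{2\tau}\Big),
\]
so that $\partial_\tau Q_\tau=-|\nabla Q_\tau|^2/2$ almost everywhere. Add a constant to the $v_j$ to make $0$ a $\gamma$-median of $Q_{1/2}$. Put $U=Q_{1/3}$ and $V=Q_{2/3}\leqslant U$. For all $i$ and $z$,
\begin{equation}\label{HL}
v_i+\tfrac12|\bar y_i-x_i|^2=Q_1(x_i)\leqslant V(z)+\tfrac32|x_i-z|^2,\qquad v_i\geqslant U(z)-\tfrac32|\bar y_i-z|^2 .
\end{equation}
Since $q$ is even, $v\mapsto v^{q+1}$ is increasing, and $(v+h)^{q+1}-v^{q+1}\geqslant2^{-q}h^{q+1}$ for $h\geqslant0$. Consider the finite quantity
\[
J=\int(U^{q+1}-V^{q+1})\,d\gamma=\frac{q+1}2\int_{1/3}^{2/3}\!\!\int Q_\tau^q\,|\nabla Q_\tau|^2\,d\gamma\,d\tau .
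\]
Couple a variable $Z$ of law $\gamma$ optimally with each of the two empirical measures, and let $R$ be the larger of the two displacements. Raise the inequalities \eqref{HL} to the power $q+1$, integrate them against these couplings, and subtract. We get
\begin{equation}\label{absorb}
\frac1{Cn}\sum_i|\bar y_i-x_i|^p+J\leqslant C\,\E\big[(U(Z)^q+V(Z)^q)R^2+R^p\big].
\end{equation}

Choose $\tau_1\in(1/3,1/2)$ and $\tau_2\in(1/2,2/3)$ at which $\int Q_\tau^q|\nabla Q_\tau|^2d\gamma\leqslant CJ$. Each of $(Q_{\tau_1})_-$ and $(Q_{\tau_2})_+$ vanishes on a set of measure at least $1/2$. Apply the Poincar\'e inequality to their powers $(q+2)/2$. Their sum $F$ then satisfies $\int F^{q+2}d\gamma\leqslant CJ$. We also have $\int(U-V)^{q+1}d\gamma\leqslant CJ$, and both $|U|$ and $|V|$ are at most $F+(U-V)$. By Young's inequality the right side of \eqref{absorb} is at most $J+C\,\E[R^{q+2}+R^p]$. This proves \eqref{det}.

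\smallskip
(b) We next check that
\begin{equation}\label{crude}
n\E W_{q+2}^{q+2}(\mu_n,\gamma)\leqslant L^C .
\end{equation}
Sharp orders are obtained in \cite{CGPT}, but a short argument suffices here. Cover $[-L,L]^d$ by at most $L^C$ grid cubes of side $1/L$. The Gaussian density varies by a bounded factor on any two adjacent cubes. Cut each cube with $j:=n\gamma(\text{cube})\geqslant1$ into $\lfloor j^{1/(2d)}\rfloor^d$ equal cubic cells. Each of these cells $E$ has $n\gamma(E)\geqslant\sqrt j/C$. The rest of $\R^d$ forms one more cell $E_0$. It contains a cube adjacent to one that was cut, so $n\gamma(E_0)\geqslant1/C$. Also $n\int_{E_0}|z|^{q+2}d\gamma\leqslant L^C$.

Let $\varphi$ equal $\mu_n(E)/\gamma(E)$ on each cell $E$. Moving mass inside the cells gives
\[
n\E W_{q+2}^{q+2}(\mu_n,\varphi\gamma)\leqslant L^C+C\sum_{\text{cut cubes}}j^{1-(q+2)/(2d)}\leqslant L^C .
\]
By \cite[Theorem 2]{L17} we have $W_r(\varphi\gamma,\gamma)\leqslant r\|\nabla G(\varphi-1)\|_r$. For $r=q+2$ this is at most $C\|\varphi-1\|_r$, because $|\nabla P_\tau g|^2\leqslant P_\tau(g^2)/(e^{2\tau}-1)$. Rosenthal's inequality gives
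\[
n\E\|\varphi-1\|_{q+2}^{q+2}\leqslant C\sum_E(n\gamma(E))^{-d}\leqslant L^C ,
\]
and \eqref{crude} follows.

\smallskip
(c) The variable $n^{1/(q+2)}W_{q+2}(\mu_n,\gamma)$ is a $1$-Lipschitz function of $X$. By \eqref{crude} and Gaussian concentration, each of its moments is bounded by a power of $L$. The same is true of $X^*=\max(L,\max_i|X_i|)$. Using the optimal coupling for $W_{q+2}$ we find
\[
n\mathcal W(X)\leqslant\big(1+(2X^*)^q\big)\,nW_{q+2}^{q+2}(\mu_n,\gamma)+n\int_{|z|>L}(2|z|)^p\,d\gamma .
\]
Thus $\E(n\mathcal W(X))^2\leqslant L^C$, and \eqref{det} finishes the proof. $\square$

\medskip
The third lemma computes the response of the cost to one perturbed pair when most of the other pairs may already be correlated. Put $\delta=L^{-\beta/(2p+4)}$, so that $\delta\leqslant1/L$.

\begin{lemma}\label{resp}
Let $(X_i,Y_i)_{i\leqslant n}$ be independent pairs. Assume that they have law $\gamma\otimes\gamma$ for $i\leqslant N$, where $N\geqslant1$, and a common density $1+K$ for $i>N$, where $0\leqslant K\leqslant K_\rho$ as operators. Then for all $z\in B$,
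\[
\Big|n\E\big[M\,\zeta_z(X_1)\zeta_z(Y_1)\big]-\langle\zeta_z,G\zeta_z\rangle\Big|\leqslant e^{|z|^2/2}\,(n/N)^2L^C\delta .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{resp}.}
(a) Put
\[
f=e^{-|z|^2/4}\zeta_z,\qquad w=Gf=e^{-|z|^2/4}\int_0^{\sqrt\rho}\big(m_b(z,\cdot)-1\big)\frac{db}b,
\]
\[
\omega(x)=|f(x)|+|\nabla w(x)|+\sup_{|y-x|\leqslant1/L}\|\nabla^2w(y)\| .
\]
Let $\sigma^2=1-b^2\geqslant c/L$ and $v=(z-bx)/\sigma$. By \eqref{mehler},
\[
m_b=\sigma^{-d}e^{(|z|^2-|v|^2)/2},\qquad|\nabla_xm_b|=\frac b\sigma|v|\,m_b,\qquad\|\nabla_x^2m_b\|\leqslant\frac{b^2}{\sigma^2}(1+|v|^2)\,m_b .
\]
Hence $\|\omega\|_\infty\leqslant L^Ce^{|z|^2/4}$.

Moving $x$ by at most $1/L$ moves $v$ by at most $1/(\sigma L)\leqslant1$, and multiplies $m_b$ by at most $e^{|v|/(\sigma L)}$. Under the probability $m_b(z,x)d\gamma(x)$, the vector $v$ has the law of $\sigma z-bZ$ with $Z$ standard Gaussian. Since $|z|\leqslant L$, we have $|\sigma z-bZ|/(\sigma L)\leqslant1+|Z|$. It follows that $\|\omega\|_1\leqslant L^Ce^{-|z|^2/4}$. As $z\in B$, we conclude that
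\begin{equation}\label{omega}
\|\omega\|_2^2\leqslant L^C,\qquad\|\omega\|_\infty^2\leqslant nL^{C-\beta/2}=nL^C\delta^{p+2}.
\end{equation}

(b) Let $\xi=N^{-1/2}\sum_{i\leqslant N}f(Y_i)$. This variable is centered and independent of $X$, and $\E\xi^4\leqslant L^Cn/N$ by \eqref{omega}. Put
\[
D_i=\bar Y_i-X_i,\qquad r_i=\nabla w(X_i)\cdot D_i,\qquad\Xi=\sum_{i\leqslant N}r_i-\frac Nn\sum_{i\leqslant n}r_i .
\]
The first $N$ points of each sample can be permuted separately without changing the law. Gaussian integration by parts in $X_1,\dots,X_N$ then gives
\[
n\E[Mf(X_1)f(Y_1)]=\frac n{N^{3/2}}\E\Big[\xi M\sum_{i\leqslant N}f(X_i)\Big]=\frac n{N^{3/2}}\E\Big[\xi\sum_{i\leqslant N}r_i\Big].
\]
We used here that $\xi$ is orthogonal to functions of $X$. Now apply \eqref{theta} with $T$ the identity, and note that $\E[\xi\sum_iw(Y_i)]=\sqrt N\langle f,w\rangle$. We obtain
\begin{equation}\label{split}
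n\E[Mf(X_1)f(Y_1)]=\langle f,Gf\rangle-\frac1{\sqrt N}\E\big[\xi\,\Theta_X(\bar Y)\big]+\frac n{N^{3/2}}\E[\xi\,\Xi].
\end{equation}

(c) Permuting $Y_{N+1},\dots,Y_n$ does not change $(X,\bar Y)$. So by \eqref{ent}, the relative entropy of the law of $(X,\bar Y)$ with respect to its law for independent samples is at most
\[
\Ent\Lambda_{n-N}\leqslant\frac{\tr K_\rho}{1-\rho}\leqslant H:=t^{-d-1}\leqslant L^C .
\]
The law of $X$ is $\gamma^{\otimes n}$ in both cases. Apply Lemma \ref{cone} and \eqref{PT} conditionally on $X$. On an enlarged probability space we obtain $\bar Y'$ such that $(X,\bar Y')$ has the law of the independent case and $\E|\bar Y-\bar Y'|^2\leqslant2H$. Put $D_i'=\bar Y_i'-X_i$ and
\[
\Gamma^2=\delta^2\sum_i\omega(X_i)^2+4\|\omega\|_\infty^2\,\delta^{-p}\sum_i\big(|D_i|^p+|D_i'|^p\big).
\]
By \eqref{omega} and Lemma \ref{disp},
\begin{equation}\label{Gamma}
\|\Gamma\|_4\leqslant\sqrt n\,L^C\delta .
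\end{equation}
Treat separately the indices with $\max(|D_i|,|D_i'|)\leqslant\delta$ and the others. This shows that $\sum_ir_i^2\leqslant\Gamma^2$, and that $|\nabla\Theta_X|\leqslant\Gamma$ on the segment joining $\bar Y$ to $\bar Y'$. We may subtract $\E[\Theta_X(\bar Y')\mid X]$ from $\Theta_X(\bar Y)$ in \eqref{split}. H\"older's inequality and the conditional Poincar\'e inequality for $\bar Y'$ then give
\begin{equation}\label{e1}
\big|\E[\xi\,\Theta_X(\bar Y)]\big|\leqslant\E\big[|\xi|\,\Gamma\,|\bar Y-\bar Y'|\big]+\|\xi\|_2\|\Gamma\|_2\leqslant(1+\sqrt{2H})\,\|\xi\|_4\|\Gamma\|_4 .
\end{equation}

(d) For independent samples the $r_i$ are exchangeable. Given their unordered values, $\Xi$ is therefore a centered sum sampled without replacement. The sampling indicators are negatively associated \cite{JP}, so Hoeffding's bound applies to the positive and to the negative $r_i$ separately. By Cauchy--Schwarz, the conditional expectation of $e^{\theta\Xi}$ is at most $\exp(\theta^2\sum r_i^2/4)$ for every real $\theta$. Integrating over a Gaussian $\theta$ gives $\E_0\exp(\Xi^2/(2\sum r_i^2))\leqslant\sqrt2$, with the convention $0/0=0$.

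The variational formula for relative entropy now yields $\E[\Xi^2/\sum r_i^2]\leqslant2H+1$. Hence
\begin{equation}\label{e2}
|\E[\xi\,\Xi]|\leqslant\sqrt{2H+1}\,\|\xi\|_4\|\Gamma\|_4 .
\end{equation}
Insert \eqref{Gamma}, \eqref{e1} and \eqref{e2} in \eqref{split}, and multiply by $e^{|z|^2/2}$. $\square$

\medskip
We can now prove the theorem.

\step1 We make a small proportion of the pairs independent. By \eqref{chaos}, $I(\theta K_\rho)=\sum_kb_k\theta^k$ is a polynomial in $\theta\in[0,1]$. Since $(1+t/2)\rho\leqslant1-t/2$, the bound \eqref{unif} gives
\[
\sum_k|b_k|(1+t/2)^k\leqslant\prod_a\big(1-(1+t/2)s_a\big)^{-1}\leqslant\exp(3t^{-d-1}).
\]
Truncating this polynomial at a degree $L^C$ therefore changes it by at most $1/n$ on $[0,1]$.

Take $k=1+\zeta_Z$ with probability $\theta$ and $k=1$ otherwise, where $Z$ has law $\gamma$. Lemma \ref{mix} with $\tau=0$ shows that $|I(\theta K_\rho)|\leqslant L^C$ on $[0,1]$. Markov's inequality states that a polynomial $P$ of degree $m$ satisfies $\sup_{[0,1]}|P'|\leqslant2m^2\sup_{[0,1]}|P|$. Hence, for $0<\eta<1$,
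\[
|I(K_\rho)-I((1-\eta)K_\rho)|\leqslant\eta L^C+2/n .
\]
Fix $\eta=L^{-C_0}$, with $C_0=C_0(d,c)$ so large that this bound and $\eta\Delta(\rho)$ both tend to zero.

\step2 We correlate the pairs near the edge. Take $k=1+\zeta_Z$ if $Z\in A$, and $k=1+\E[\zeta_Z\mid Z\notin A]$ otherwise. The corresponding kernel is
\[
K_A=\int_A\zeta_z\otimes\zeta_z\,d\gamma(z)+\frac{\zeta_A\otimes\zeta_A}{\gamma(A^c)},\qquad\zeta_A=\int_A\zeta_z\,d\gamma(z).
\]
Conditioning decreases covariances, so $0\leqslant K_A\leqslant K_\rho$. Replacing $k$ by $1$ with probability $\eta$ shows that Lemma \ref{mix} applies to $(1-\eta)K_A$.

For $0\leqslant s\leqslant\rho$ we have $-\log(1-s)\leqslant s(1+\log(1/t))\leqslant C\ell s$. By \eqref{zeta} and Cauchy--Schwarz,
\[
H_\tau\leqslant C\ell\,\tr(P_\tau K_AP_\tau)\leqslant C\ell\int_Am_b(z,z)\,d\gamma(z),\qquad b=\rho e^{-2\tau}.
\]
The annulus $A$ has volume $O(\ell L^{d/2-1})$, and $|z|^2\geqslant L$ on it. For $\tau\leqslant1/2$ we have $1-b\geqslant\max(t,\tau)$. Since $tL\geqslant c$, formula \eqref{diag} gives
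\[
t^{d-1}H_\tau=O\big(\ell^2(tL)^{d/2-1}e^{-tL/8}e^{-\tau L/8}\big)=O\big(\ell^2e^{-\tau L/8}\big).
\]
Lemma \ref{mix} with $\tau=L^{-1/2}$ then yields
\[
I((1-\eta)K_A)=O\big(\ell^2L^{-1/4}t^{1-d}\big)=o(t^{1-d}).
\]

\step3 We correlate the remaining pairs. Let $K^\theta=(1-\theta)K_A+\theta K_\rho$. Then
\[
\frac d{d\theta}I\big((1-\eta)K^\theta\big)=(1-\eta)\,n\E\big[M\cdot(K_\rho-K_A)(X_1,Y_1)\big],
\]
where the first pair has law $\gamma\otimes\gamma$ and the others have density $\eta+(1-\eta)(1+K^\theta)$. Here
\[
K_\rho-K_A=\int_{B\cup O}\zeta_z\otimes\zeta_z\,d\gamma(z)-\frac{\zeta_A\otimes\zeta_A}{\gamma(A^c)} .
\]
Replacing $X_1$ by $0$ changes $M$ by at most $|X_1|\max_j|Y_j|$, and $\zeta_z$ is centered. Therefore
\begin{equation}\label{rough}
\big|\E[M\,\zeta_z(X_1)\zeta_{z'}(Y_1)]\big|\leqslant C(1+|z|)(L+|z'|).
\end{equation}
So the set $O$ contributes at most $L^{C-\beta/2}$ to the derivative. The term $\zeta_A\otimes\zeta_A$ contributes at most $CnL^2\gamma(A)^2=o(1)$.

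For the set $B$, regard each pair $i\geqslant2$ as drawn from $\gamma\otimes\gamma$ with probability $\eta$, and from the density $1+K^\theta$ otherwise. Condition on these choices. Outside an event of probability at most $e^{-\sqrt n}$, Lemma \ref{resp} applies with $N\geqslant\eta n/2$. On that event we use \eqref{rough}, which also holds conditionally. Since $\int_Be^{|z|^2/2}d\gamma\leqslant L^C$, the total error is at most $\eta^{-2}L^C\delta+o(1)$.

Now choose $\beta$ so large that $\eta^{-2}L^C\delta$ and $L^{C-\beta/2}$ tend to zero. Integrate over $\theta\in[0,1]$ and use Steps 1 and 2. Since $\int\langle\zeta_z,G\zeta_z\rangle d\gamma(z)=\tr(GK_\rho)=\Delta(\rho)/2$, we arrive at
\begin{equation}\label{almost}
\Delta_n(\pi_\rho)=\Delta(\rho)-2\int_{B^c}\langle\zeta_z,G\zeta_z\rangle\,d\gamma(z)+o(t^{1-d}).
\end{equation}

\step4 Put $R_n=2L-\beta\ell$. By \eqref{zeta} and \eqref{diag}, the integral in \eqref{almost} equals
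\[
\int_0^\rho\Big[\frac1{(1-b)^d}\,\overline F_d\Big(R_n\frac{1-b}{1+b}\Big)-\overline F_d(R_n)\Big]\frac{db}b .
\]
The bracket vanishes at $b=0$, and for $b\leqslant1-L^{-1/2}$ its derivative is bounded by $L^Ce^{-\sqrt L/4}$. This range of $b$ thus contributes $o(1)$. Likewise, the range $s\geqslant L^{-1/2}$ contributes $o(1)$ to $\int_t^\infty\overline F_d(sL)s^{-d}ds$.

On the remaining ranges, if any, put $1-b=s=u/L$ with $tL\leqslant u\leqslant\sqrt L$. Then $t^{d-1}s^{-d}ds\leqslant du/u$. Moreover $b=1+o(1)$ and $R_n(1-b)/(1+b)=u(1+o(1))$, uniformly. So $t^{d-1}$ times the absolute difference of the two integrals is at most
\[
o(1)+\int_c^{\sqrt L}\Big|(1+o(1))\,\overline F_d\big(u(1+o(1))\big)-\overline F_d(u)\Big|\,\frac{du}u .
\]
This tends to zero by dominated convergence, uniformly in $\rho$. Together with \eqref{almost}, it proves Theorem \ref{T3}. $\square$

\end{document}
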